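# Optimal-order signal thresholds for group selection with $L_1$-norm composite penalties under restricted isometry

Claude

*Autonomous unpublished manuscript*

**Abstract** The doubly sparse penalty, the group bridge and related methods apply a concave function to the $L_1$-norm of each group. We determine, up to constants, the worst-case signal strength that the best penalty of this form needs. The setting is Gaussian regression with at most $s$ nonzero coefficients in at most $g$ of $K$ groups, whose sizes are at most $d$ and may differ. The design is a restricted isometry of order $L$. We assume that $s$ is large, $2\le g\le\min(s,K/4)$, $s\lesssim L\le\sqrt d$ and $n\gtrsim L\log(Kd)$. Let $\xi_n^2=\sigma^2(s\log d+\log K)/n$. The minimum signal needed for sparse local minimizers to exist and all select the true groups is of order $\sqrt g\,\xi_n$. For global minimizers it is of order $\sqrt{1+gs/L}\,\xi_n$. Each lower bound comes from one instance on which all penalties fail simultaneously, so it covers data-driven tuning. A clipped logarithmic penalty and a rescaled doubly sparse penalty attain the two bounds.

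**Keywords** Doubly sparse penalty · Group selection consistency · Local minimizer · Minimum signal strength

## 1 Introduction

Suppose that the observations follow the grouped linear model

$$y=\sum_{k=1}^K X_k\beta_k^*+\varepsilon=X\beta^*+\varepsilon, \tag{1}$$

where $X_k$ is an $n\times p_k$ matrix and $p_k\le d$. The vector $\beta^*$ has at most $s$ nonzero entries, which lie in at most $g$ groups, and $m_*$ denotes their smallest absolute value. A common way to select groups and variables together is to minimize

$$Q(\beta)=\|y-X\beta\|_2^2/2n+\sum_{k=1}^K J_{p_k}(\|\beta_k\|_1) \tag{2}$$

with concave outer functions $J_{p_k}$. Examples are the group bridge (Huang et al. 2009), the $L_1$-norm MCP and SCAD (Jiang and Huang 2015), the group exponential LASSO (Breheny 2015) and the doubly sparse (DS) penalty (Kwon et al. 2017).

Coordinatewise concave penalties are well understood. Under sparse eigenvalue conditions, the MCP recovers the support when $m_*\gtrsim\sigma\sqrt{\log(Kd)/n}$ (Zhang 2010). Zhang and Zhang (2012) and Loh and Wainwright (2017) gave conditions under which the relevant local solution is unique. For doubly sparse vectors, Liu et al. (2025) obtained necessary and sufficient signal conditions, attained by iterative hard thresholding.

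Less is known about (2). Huang et al. (2012) asked when local solutions of concave group criteria are selection consistent in high dimensions. Kwon et al. (2017, Corollary 2) gave an answer that allows exponentially large groups. It states that the LASSO on the true groups, called the oracle LASSO, is the only sparse local minimizer of the DS criterion. Its conditions on the tuning parameters can be met whenever $m_*/\xi_n\to\infty$, where

$$\xi_n=\sigma\sqrt{(s\log d+\log K)/n}.$$

As printed, that statement fails for large sparse groups (Remark 1). This raises the question of what a better outer function could achieve.

In this paper we answer the question for the whole class (2). The results concern the worst case over group sizes at most $d$ and over restricted isometries of order $L$, in the parameter range of Sect. 3. The thresholds for $m_*$ are, up to constants,

$$\sqrt g\,\xi_n\ \text{ for sparse local minimizers},\qquad \sqrt{1+gs/L}\;\xi_n\ \text{ for global minimizers}.$$

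Thus no outer function improves on the order $\xi_n$. Global minimizers reach that order exactly when $L\gtrsim gs$, and it is out of reach for the set of all sparse local minimizers when $g\to\infty$. If $g\asymp s$, $K\le d$ and $m_*$ is only known to exceed $\sigma$, the local guarantee needs $n\gtrsim s^2\log d$. The MCP, which ignores the groups, needs only $n\gtrsim s\log d$.

The closest lower bound known to us is that of Zhang et al. (2017), who constructed a design on which every coordinatewise penalty has a local minimizer with a slow prediction rate. Their design is ill conditioned. Ours are nearly orthonormal on sparse vectors, and the failure comes from the grouping in the penalty.

Section 2 describes the class of penalties and the mechanism behind the examples. Section 3 states the results and Sect. 4 discusses their scope. The Appendix contains the proofs.

## 2 $L_1$-norm composite penalties

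### 2.1 Definition and solutions

A *penalty* is a family $(J_i)_{i\ge1}$ of concave nondecreasing functions on $[0,\infty)$ with $J_i(0)=0$, one for each group size. We write $J_i'$ for the right derivative, which may be infinite at zero. A group with $\beta_k^*\ne0$ is a signal group, and the others are null groups. A vector is *correct* if its nonzero groups are exactly the signal groups.

In Sects. 2.1 and 2.2 and in the Appendix, we replace $(y,X,\beta)$ by $(y/\sigma,X/\sqrt n,\sqrt n\beta/\sigma)$ and multiply $Q$ by $n/\sigma^2$. This preserves the class of penalties and turns the loss into $\|y-X\beta\|_2^2/2$.

An *update* of $\beta$ is any solution of the weighted LASSO problem

$$\min_{\beta'}\Big\{\|y-X\beta'\|_2^2/2+\sum_k w_k\|\beta'_k\|_1\Big\},\qquad w_k=J'_{p_k}(\|\beta_k\|_1), \tag{3}$$

where an infinite weight forces the group to be zero. Repeated updating is the local linear approximation (LLA) algorithm of Zou and Li (2008). We call $\beta$ *stationary* if it is an update of itself.

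**Lemma 1** (a) *Every local minimizer of $Q$ is stationary.*

(b) *If $\beta$ minimizes $Q$ over a set $D$ and an update $\beta'$ of $\beta$ lies in the interior of $D$, then $\beta'$ is a local minimizer.*

(c) *Let $\beta$ be a local minimizer among the vectors supported on a given set of groups. If $\|X_k^{\mathrm T}(y-X\beta)\|_\infty<J'_{p_k}(0)$ for every other group, then $\beta$ is a local minimizer of $Q$.*

### 2.2 Role of the shrinkage within groups

Let $e_0,\dots,e_N$ be orthonormal, $0<\eta\le1/2$, $\bar\eta=\sqrt{1-\eta^2}$ and

$$x=\eta N^{-1/2}(e_1+\dots+e_N)+\bar\eta e_0 .$$

We call the columns $(e_1,\dots,e_N,x)$ a *cell* of size $N$ with *decoy* $x$. Their Gram matrix has eigenvalues in $[1-\eta,1+\eta]$. This is the familiar way of violating the irrepresentable condition of Zhao and Yu (2006). The next lemma shows that the decoy collects the shrinkage bias of the other columns.

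**Lemma 2** *Suppose that $y_i=e_i^{\mathrm T}y$ satisfy $|y_0|\le\nu$ and $|y_i-m|\le\nu$ for $i\ge1$, where $0<\nu\le m/4$. Let $(v_1,\dots,v_N,b)$ be the weighted LASSO on the cell, with weights $(w_1,\dots,w_N,w_0)$. If*

$$H=\eta\sqrt N\min(w_1,\dots,w_N,3m/4)-\nu\ge0,$$

*then $b\ge(H-w_0)_+$ and $|v_i|\le(y_i-w_i)_+$. The last inequality is strict if $b>0$ and $y_i>w_i$.*

Informally, the factor $\sqrt g$ arises as follows. Place about $g$ decoys in one null group. If they collect the bias of a large signal group, the slope of the penalty near $m_*$ must be at least of order $\xi_n/\sqrt g$ to push them out. If they collect the bias of about $g$ small signal groups, the same slope must be at most of order $m_*/g$. A design containing both kinds of null group forces $m_*\gtrsim\sqrt g\,\xi_n$.

### 2.3 Two penalties

In the original units, let $\gamma=6\xi_n/\sqrt s$ and $\lambda=600\xi_n$. For all group sizes, define

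$$J'_{\rm DS}(t)=\max(\lambda-t,\gamma),\qquad J'_{\log}(t)=\max\{\min(\lambda,\lambda^2/t),\gamma\}.$$

The first is the DS penalty with its scale $a_k=ap_k$ replaced by $a_k=1$. The second is a clipped form of the logarithmic penalty of Candès et al. (2008).

## 3 Signal thresholds

Fix $0<\delta\le1/10$. The constants $c,C,C_0$, and those implied by $\asymp$, depend on $\delta$ only. All theorems assume that, for a sufficiently large $C_0$, the integer parameters satisfy

$$2\le g\le s,\quad s\ge C_0,\quad C_0s\le L\le\sqrt d,\quad K\ge4g,\quad n\ge C_0L\log(Kd). \tag{4}$$

An *instance* consists of group sizes, a fixed design and a coefficient vector such that:

(A1) $\varepsilon\sim N(0,\sigma^2I_n)$.

(A2) The columns of $X$ have norm $\sqrt n$, and $\big|\|Xv\|_2^2/n-\|v\|_2^2\big|\le\delta\|v\|_2^2$ whenever $\|v\|_0\le L$.

(A3) All $p_k\le d$, $\|\beta^*\|_0\le s$, and there are at most $g$ signal groups.

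We begin with local minimizers. Like Kwon et al. (2017), we consider the sparse ones.

**Theorem 1** *There is an instance with $m_*\ge c\sqrt g\,\xi_n$ on which, with probability at least $1-C/d$, the following holds for all penalties simultaneously. If $Q$ has a correct local minimizer $\hat\beta$ with $\|\hat\beta\|_0\le L/100$, then it has an incorrect local minimizer with at most $5\|\hat\beta\|_0+s$ nonzero entries.*

**Theorem 2** *Use $J_{\log}$. On every instance with $m_*\ge C\sqrt g\,\xi_n$, with probability at least $1-1/d$, there is exactly one stationary point $\hat\beta$ with $\|\hat\beta\|_0\le L/2$. It is a correct local minimizer, with $\|\hat\beta\|_0\le160s$ and $\|\hat\beta-\beta^*\|_2\le24\xi_n$.*

The next two theorems concern global minimizers, with no restriction on their sparsity. Let $\hat\beta^o(\gamma)$ be the LASSO with parameter $\gamma$ fitted on the signal groups.

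**Theorem 3** *There is an instance with $m_*\ge c\sqrt{1+gs/L}\,\xi_n$ on which, with probability at least $1-C/d$, the following holds for all penalties simultaneously. If $Q$ has a global minimizer, then it has an incorrect one.*

**Theorem 4** *Use $J_{\rm DS}$. On every instance with $m_*\ge C\sqrt{1+gs/L}\,\xi_n$, with probability at least $1-1/d$, the global minimizer is unique, correct and equal to $\hat\beta^o(\gamma)$.*

Say that $Q$ has property (U) if it has a local minimizer with at most $L/100$ nonzero entries and all local minimizers with at most $L/2$ nonzero entries are correct. Say that it has property (G) if global minimizers exist and all are correct. Let $m_U$ be the infimum of the $m$ for which some penalty, possibly chosen from the data, has (U) with probability at least $1/2$ on every instance with $m_*\ge m$. Define $m_G$ likewise. The four theorems give the following.

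**Corollary 1** *Under (4), $m_U\asymp\sqrt g\,\xi_n$ and $m_G\asymp\sqrt{1+gs/L}\,\xi_n$.*

*Remark 1* The proof of Theorem 1 of Kwon et al. (2017) uses $\|\beta_k^*\|_1/p_k\ge m_*$, which can fail when a signal group contains zeros. For a counterexample to their Corollaries 1 and 2, take one coefficient equal to 1 in a group of size $p_1=\lfloor\exp(n^{1/4})\rfloor$, one null singleton, and a design satisfying (A2) with a large fixed $L$. Let $\lambda=n^{-1/4}$ and $\gamma=n^{-1/3}$. Their assumptions hold, and $\|\hat\beta^o(\gamma)\|_1=1+O_p(\gamma)$ by the usual LASSO bound (Bickel et al. 2009). With $a_k=ap_k$, the DS slope at this point is $\lambda-O_p(1/p_1)>\gamma$. So the oracle LASSO is not stationary.

*Remark 2* When $g\to\infty$, no other outer function restores their uniqueness statement. The instance of Theorem 1 satisfies their eigenvalue condition with $\alpha_0=1000$, and $m_*/\xi_n\to\infty$. For their range of $\gamma$, its oracle LASSO is correct and $s$-sparse with probability tending to one. Either it is not a local minimizer, or there is an incorrect one with at most $6s\le24\|\beta^*\|_0$ nonzero entries. When $L\asymp s$, Theorem 3 rules out the statement for global minimizers too.

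The standard algorithm is affected as well.

**Theorem 5** *There is an instance with $m_*\ge c\sigma\sqrt{gs\log d/n}$ on which, with probability at least $1-C/d$, the following holds for all penalties with $J_i'(0)$ nondecreasing in $i$. If $\beta^{(1)},\dots,\beta^{(j)}$ are successive LLA iterates started from zero, each with at most $L$ nonzero entries, then none of them is correct.*

## 4 Concluding remarks

An $L_1$-norm composite penalty uses a single slope to threshold the variables in a group and to decide whether the group stays. Corollary 1 measures the worst-case cost of this. A restricted isometry of higher order reduces the cost for global minimizers, but within the range (4) it does not help local ones.

Our examples have one large group and many smaller groups. We have not determined the thresholds when all sizes are equal, or for designs with independent entries. The constants are not optimized, and the two attaining penalties depend on $s$ and $\sigma$. We do not give an algorithm for the solutions in Theorems 2 and 4.

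## Appendix

We use the units of Sect. 2.1. Thus the columns have unit norm, the noise is $z\sim N(0,I)$, and $\xi_n^2$ becomes $R=s\log d+\log K$. Write $\|\cdot\|=\|\cdot\|_2$, $t_k=\|\beta_k\|_1$, $\eta=\delta/2$ and $\nu=3\sqrt{\log d}$. The constant $C_0$ is chosen last.

Any $d^2$ fixed unit vectors $x$ all satisfy $|x^{\mathrm T}z|\le\nu$ with probability at least $1-d^{-5/2}$. Splitting $v$ into blocks of $L$ entries in decreasing order of magnitude, (A2) gives $\|Xv\|\ge\sqrt{0.9}\|v\|-2\|v\|_1/\sqrt L$. Hence

$$\|v\|_1\le\sqrt L\|v\|/5\quad\Longrightarrow\quad\|v\|\le2\|Xv\|. \tag{5}$$

A *random block* is a matrix with independent columns uniform on a unit sphere. Let $M=\lceil CL\log d\rceil$ and $M'=\lceil CL\log(Kd)\rceil$ with $C$ large. We use three known facts.

(F1) A random block with $M$ rows and at most $d$ columns, or $M'$ rows and at most $Kd$ columns, is a restricted isometry of order $2L$ and constant $\delta/4$ with probability at least $1-1/d$ (Vershynin 2012, Theorem 5.65).

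(F2) The absolute convex hull of $N\ge CM$ standard Gaussian vectors in $\mathbb R^M$ contains the ball of radius $c\sqrt{\log(eN/M)}$ with probability at least $1-2e^{-c\sqrt{NM}}$ (Gluskin 1989; Guédon et al. 2019, Theorem 1.1). If $d/4\le N\le d$, then $N/M\ge d^{1/4}$ by (4). Normalizing the columns, an $M\times N$ random block $F$ satisfies, with probability at least $1-1/d$,

$$\|r\|\le\Lambda\|F^{\mathrm T}r\|_\infty\ \text{ for all }r,\qquad\Lambda=C_*\sqrt{M/\log d}, \tag{6}$$

where $C_*\ge1$ is absolute.

(F3) If $a_1,\dots,a_N$ have norms at most 2 and mutual distances at least 1, then $\max_ia_i^{\mathrm T}z\ge c_*\sqrt{\log N}$ with probability at least $1-N^{-c}$. This is Sudakov's inequality combined with Gaussian concentration (Ledoux and Talagrand 1991). Put $\zeta=c_*\sqrt{\log K}/4$, so that the bound is at least $2\zeta$ when $N\ge K/4$.

Our designs are first drawn at random. If (A2) and a list of events hold jointly with probability $1-C/d$, Fubini's theorem gives a fixed design satisfying (A2) for which the events have at least that probability.

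*Proof of Lemma 1.* By concavity, the convex objective in (3), plus a constant, majorizes $Q$ and agrees with it at $\beta$. This gives (a). It also gives $Q(\beta')\le Q(\beta)$, and hence (b).

For (c), let $\beta'$ be near $\beta$ and supported on the given groups, and let $v$ be small and supported on the others. Then

$$Q(\beta'+v)-Q(\beta')\ge\sum_k\big\{J_{p_k}(\|v_k\|_1)-\|X_k^{\mathrm T}(y-X\beta')\|_\infty\|v_k\|_1\big\}\ge0.\qquad\square$$

*Proof of Lemma 2.* Let $\alpha=\eta/\sqrt N$, and let $[a]_w$ denote $a$ clipped to $[-w,w]$. Given $b$, we have $|v_i|=(|y_i-\alpha b|-w_i)_+$. So $b$ minimizes $f(b)+w_0|b|$, where $f$ is strictly convex and

$$-f'(b)=\alpha\sum_{i\ge1}[y_i-\alpha b]_{w_i}+\bar\eta(y_0-\bar\eta b).$$

Since $f'$ is 1-Lipschitz and $-f'(0)\ge H\ge0$, we get $b\ge(H-w_0)_+$. If $\alpha b>5m/4$, then $f'(b)>0$, which is impossible at the minimizer. Therefore $-m/2\le y_i-\alpha b\le y_i$. As $y_i\ge3m/4$, this gives $|y_i-\alpha b|\le y_i$, strictly if $b>0$. □

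The next lemma shows that a large group cannot avoid shrinkage by using a small slope. Part (c) holds even when the group nearly interpolates the data. The use of (6) to control fitted noise comes from Wojtaszczyk (2010), and the rotation argument from Pisier (1986). Define

$$\Phi_w(a)=\min_v\{\|a-Fv\|^2/2+w\|v\|_1\},\qquad\omega=\sqrt{\log d}/(2C_*).$$

**Lemma 3** *There is an absolute constant $C_1$ with the following property. Let $F$ be an $M\times N$ random block with $d/4\le N\le d$, let $u$ be a uniform unit vector and let $z\sim N(0,I_M)$, all independent. Fix $\rho\in[C_1\sqrt{\log d},\sqrt M]$. With probability at least $1-C/d$:*

(a) *If a minimizer $\hat v$ in $\Phi_w(z)$ has $\|\hat v\|_0\le L$, then $w\ge\omega$.*

(b) *If it has $\|\hat v\|_0\le L/100$, then for every $w'\ge w$ some minimizer $v'$ in $\Phi_{w'}(z)$ has $\|v'\|_1\le\|\hat v\|_1$ and $\|v'\|_0\le5\|\hat v\|_0$.*

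(c) *For every $w>0$, the convex function $\psi(t)=\Phi_w(z+tu)$ has a 1-Lipschitz derivative and a minimizer in $[-\rho,\rho]$. On this interval, $|\psi'|\le C_1\rho\min(w/\sqrt{\log d},1)$.*

*Proof.* We work on the events in (F1) and (6), and assume $M/2\le\|z\|^2\le2M$.

(a) By a union bound, with probability at least $1-d^{-L}$ the projection of $z$ on the span of any $L$ columns has squared norm at most $9L\log d\le M/4$. The residual then has norm at least $\sqrt M/2$. By (6) its norm is at most $\Lambda w$.

(b) We may assume $w<w'<\infty$. Adding the two optimality inequalities gives $\|v'\|_1\le\|\hat v\|_1$. Let $S$ be the support of $\hat v$, $v=v'-\hat v$ and $\tau=w'-w$. Then $F^{\mathrm T}Fv=w\hat\chi-w'\chi'$, where $\hat\chi,\chi'$ are subgradients of $\|\cdot\|_1$ at $\hat v,v'$. Monotonicity of the subgradient gives

$$\|Fv\|^2\le-\tau v^{\mathrm T}\chi'\le\tau(\|v_S\|_1-\|v_{S^c}\|_1).$$

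So (5) applies and $\|Fv\|^2\le4\tau^2|S|$. On the support of $v'$, the entries of $F^{\mathrm T}Fv$ are at least $\tau$ in absolute value. By restricted isometry, any subset of that support with at most $L$ elements has at most $4.4|S|<L$ elements. This proves (b).

(c) By duality, $\nabla\Phi_w$ is the projection on $\{r:\|F^{\mathrm T}r\|_\infty\le w\}$, which is 1-Lipschitz, and

$$\phi_w(a):=\Phi_w(a)/w=\max\{r^{\mathrm T}a-w\|r\|^2/2:\|F^{\mathrm T}r\|_\infty\le1\}.$$

Thus $\phi_w$ is convex and vanishes at zero. By (6) it is $\Lambda$-Lipschitz in $a$, and it is nonincreasing and $\Lambda^2/2$-Lipschitz in $w$.

Write $u=G/\|G\|$ with $G$ standard Gaussian. We may assume $3/4\le\|G\|/\sqrt M\le3/2$ and $\|F^{\mathrm T}z\|_\infty,\|F^{\mathrm T}G\|_\infty\le\nu$. For $\alpha\in\{\pm\rho/2,\pm4\rho\}$ write

$$z+\alpha G/\sqrt M=\kappa z_\vartheta,\qquad z_\vartheta=z\cos\vartheta+G\sin\vartheta,$$

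where $\tan\vartheta=\alpha/\sqrt M$ and $\kappa=\sqrt{1+\alpha^2/M}$. Note that $\kappa\le5$ and $\kappa-1\asymp\rho^2/M$.

Given $F$, we have $\phi_w(z_\vartheta)-\phi_w(z)=\int_0^\vartheta\nabla\phi_w(z_t)^{\mathrm T}\dot z_t\,dt$, where $\dot z_t$ is standard Gaussian and independent of $z_t$. By Jensen's inequality, this difference is sub-Gaussian with scale $\Lambda|\vartheta|\le4C_*\rho/\sqrt{\log d}$. A grid of mesh $\Lambda^{-2}$ in $(0,5\nu]$ has at most $d$ points. So with probability at least $1-C/d$,

$$|\phi_w(z_\vartheta)-\phi_w(z)|\le8C_*\rho+1$$

for all $w\le5\nu$ and all four $\alpha$. For these $w$ we also have $\phi_w(z)\ge\phi_{5\nu}(z)=\|z\|^2/(10\nu)$ and

$$\kappa\phi_w(z_\vartheta)\le\phi_w(\kappa z_\vartheta)\le\phi_w(z_\vartheta)+3\Lambda(\kappa-1)\sqrt M.$$

It follows that, with absolute constants,

$$c\rho^2/\sqrt{\log d}-C\rho\le\phi_w(\kappa z_\vartheta)-\phi_w(z)\le C\rho^2/\sqrt{\log d}.$$

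The left side is positive if $C_1$ is large. For $w\ge5\nu$, $\Phi_w$ equals $\Phi_{5\nu}$ at all five points. Hence for every $w>0$,

$$0<\psi(t)-\psi(0)\le C\rho^2\min(w/\sqrt{\log d},1)$$

at $t=\pm t'$ and $t=\pm t''$, for some $0<t'\le3\rho/4$ and $t''\ge3\rho$. By convexity, the minimum lies in $[-t',t']$ and $\psi(\pm\rho)\ge\psi(0)$. The secant slopes between $\pm\rho$ and $\pm t''$ give the bound on $\psi'$. □

*Proof of Theorem 1.* Fix an integer $\ell$ with $\eta\sqrt\ell\ge32\nu/\omega=192C_*$, and set

$$g'=\lfloor g/2\rfloor,\quad q=\max(1,\lfloor g'/\ell\rfloor),\quad h=q\lfloor s/(2q)\rfloor,\quad\theta_0=\eta\omega\sqrt{h/q}/4.$$

Then $q\asymp g$, $s/4\le h\le s/2$, $h/q\ge\ell$ and $\theta_0\ge8\nu$.

Let $K_1=\lceil K^\epsilon\rceil$ with $\epsilon$ a small constant, and let $C_2$ be large. In *regime I*, where $\log K\le C_2s\log d$, put $\theta=\theta_0$. In the remaining *regime II*, put $\theta=c_*\sqrt{(\log K_1)/q}/4\ge\theta_0$. Let $T=q\theta$ and $m=T/2$. In both regimes $m^2\asymp gR$ and $m\ge4\nu$.

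The design consists of the following mutually orthogonal components. Group 1 has size $d$ and all other groups have size $q$.

* **Component S** has $q$ orthogonal cells of size $h/q$. Their $h$ ordinary columns belong to group 1 and have coefficient $m$. Their $q$ decoys form the null group 2. Group 1 is completed by an $M\times(d-h)$ random block $F$, orthogonal to the cells.
* **Component W** has $g'$ *weak* groups. Each has one column with coefficient $m$, and these $g'$ columns are orthonormal. The other columns of the weak groups form a separate, orthogonal random block with $M$ rows, the *padding*. If $q\ge2$, then $q\ell$ of the $g'$ signal columns are arranged in $q$ orthogonal cells of size $\ell$, whose decoys form the null group 3.
* The remaining groups, at least $K/2$ in number, are null. In regime I they form one random block A. In regime II, $K_1$ of them form a random block B and the rest form an orthogonal random block A. These blocks have $M'$ rows.

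All other coefficients are zero. The design fits in $\mathbb R^n$ by (4), and (F1) gives (A2).

With probability at least $1-C/d$, Lemma 3(a,b) holds for $F$, and the noise is at most $\nu$ in absolute value along every column of a signal group and every vector $e_0$ of a cell. In regime II we may also assume the following.

(i) Some column $x$ of A has $x^{\mathrm T}z\ge2\zeta$. This is (F3).

(ii) Some group $k^*$ of B has $\mathbf 1^{\mathrm T}X_{k^*}^{\mathrm T}z\ge4q\theta$. This is (F3) for the vectors $X_k\mathbf 1/\sqrt q$.

(iii) Every group of B has $\|X_k^{\mathrm T}X_k\mathbf 1\|_\infty\le2$. Indeed, given one column, the sum of its inner products with the other $q-1$ is sub-Gaussian with variance factor at most $q/M'$, and a union bound applies.

(iv) For every column $x$ and group $k$ of B, with $P_k$ the projection on the span of $X_k$,

$$|x^{\mathrm T}z|+\|P_kz\|\le2\sqrt{\log(qK_1)}+\sqrt q+2\sqrt{\log K_1}<2\zeta.$$

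The first inequality is a Gaussian union bound. The second holds when $\epsilon$ is small and $C_2$ is large.

Now fix any penalty and a correct local minimizer $\hat\beta$ with $\|\hat\beta\|_0\le L/100$. Write $J=J_q$. The criterion is a sum over the components, so it suffices to replace $\hat\beta$ on one component by an incorrect local minimizer. On each set $D$ below, $Q$ is lower semicontinuous and coercive, so it attains its minimum.

*Case 1: $J'(T)>5m/4$.* In component W, let $D=\{t_k\le T\text{ for all weak }k\}$. On $D$ the weak groups have weights above $5m/4$. By Lemma 2 and the noise bounds, they all vanish in the update. Lemma 1(b) gives a local minimizer that omits them and has at most $q$ nonzero entries.

*Case 2: $\theta<J'(T)\le5m/4$.* Since $m=q\theta/2$, this forces $q\ge2$. In component W, let $D=\{t_k\le T\le t_3\text{ for all weak }k\}$ and $w=J'(T)$. On $D$ we have $w_3\le w\le w_k$ for all weak $k$. The padding vanishes in the update because $w>\nu$. In each cell,

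$$H-w_3\ge\tfrac35\eta\sqrt\ell\,w-\nu-w>\theta.$$

By Lemma 2, the update has $t_3>q\theta=T$ and $t_k\le5m/4<T$ for all weak $k$. Lemma 1(b) gives a local minimizer that selects group 3 and has at most $g'+q\le s$ nonzero entries.

*Case 3: $J'(T)\le\theta$ in regime I.* Let $\hat t=\|\hat\beta_1\|_1$ and $\hat w=J_d'(\hat t)$. Lemmas 1(a) and 3(a) give $\hat w\ge\omega$. Since $\hat\beta_2=0$, the ordinary cell coefficients of $\hat\beta_1$ are $(y_i-\hat w)_+$. At least one is positive, since otherwise $\hat w>\nu$ and the whole of group 1 would vanish.

In component S, let $D=\{t_1\le\hat t,\ t_2\ge T\}$. On $D$ we have $w_1\ge\hat w$ and $w_2\le\theta$. In each cell $H-w_2\ge4\theta-\nu-\theta>\theta$, so the update has $t_2>T$. By Lemma 2, its ordinary cell coefficients have strictly smaller $L_1$-norm than those of $\hat\beta$. Choosing the coefficients on $F$ by Lemma 3(b), we get $t_1<\hat t$. Lemma 1(b) gives a local minimizer that selects group 2. It has at most $5\|\hat\beta_1\|_0+h+q$ nonzero entries, and $h+q\le s$.

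*Case 4: $J'(T)\le\theta$ in regime II.* Consider group $k^*$ alone, with $D=\{t_{k^*}\ge T\}$. The update $b$ of a point of $D$ satisfies $\mathbf 1^{\mathrm T}X_{k^*}^{\mathrm T}(z-X_{k^*}b)\le q\theta$. By (ii) and (iii), $\|b\|_1\ge3T/2$. So some such update is a local minimizer on this group. It satisfies $\|X_{k^*}b\|^2\le z^{\mathrm T}X_{k^*}b$, and hence $\|X_{k^*}b\|\le\|P_{k^*}z\|$.

Since $\hat\beta$ vanishes on A, (i) gives $J'(0)\ge2\zeta$. By (iv) and Lemma 1(c), $b$ extended by zeros is a local minimizer on B. It is incorrect and has at most $q$ nonzero entries. □

The upper bounds need two more lemmas. Put $B=\sqrt s\gamma=6\sqrt R$ and $\lambda_0=4\sqrt{\log(Kd)}$, so that $\lambda=100B$, $\lambda_0\le B$ and $\nu\le\gamma/2$. Let $A_*$ be the support of $\beta^*$, $s_k=\|\beta_k^*\|_0$ and $\Delta=\beta-\beta^*$. The first lemma is a grouped form of the null consistency of Zhang and Zhang (2012).

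**Lemma 4** *With probability at least $1-1/d$, $|x^{\mathrm T}z|\le\nu$ for all columns of signal groups, $|x^{\mathrm T}z|\le\lambda_0$ for all columns, and for every $v$,*

$$z^{\mathrm T}Xv\le\tfrac14\|Xv\|^2+\nu\|v\|_1+\sum_{k\ \mathrm{null}}\lambda_0\min(\|v_k\|_1,\lambda_0). \tag{7}$$

*Proof.* For a set $\mathcal T$ of $j$ null groups, let $\mathcal P_{\mathcal T}$ be the set of $r$ with $|x^{\mathrm T}r|\le\nu$ for the columns in signal groups or in $\mathcal T$, and $|x^{\mathrm T}r|\le\lambda_0$ for the other columns. Then $z\in\mathcal P_\emptyset$ except with probability $2d^{-5/2}$.

The inequality of Šidák (1967) bounds the Gaussian measure of an intersection of symmetric slabs from below by the product of their measures. For $j\ge1$ it gives

$$\mathbf P(z\in\mathcal P_{\mathcal T})\ge(1-d^{-9/2})^{d^2+jd}\{1-(Kd)^{-8}\}^{Kd}\ge e^{-j}.$$

By Gaussian concentration, $f_{\mathcal T}={\rm dist}(z,\mathcal P_{\mathcal T})$ therefore has mean at most $\sqrt{2j}$. It exceeds $\sqrt j\lambda_0$ with probability at most $(Kd)^{-2j}$. There are at most $K^j$ sets of size $j$, so $f_{\mathcal T}^2\le|\mathcal T|\lambda_0^2$ for all $\mathcal T$ with probability at least $1-1/d$.

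Given $v$, let $\mathcal T$ consist of the null groups with $\|v_k\|_1>\lambda_0$, and let $r$ be the point of $\mathcal P_{\mathcal T}$ nearest to $z$. Then $z^{\mathrm T}Xv\le r^{\mathrm T}Xv+f_{\mathcal T}^2+\|Xv\|^2/4$, which gives (7). □

**Lemma 5** *On the event of Lemma 4, let $\beta$ be a weighted LASSO on the signal groups, with $w_k\ge\gamma$ and $\sum_ks_kw_k^2\le2B^2$. Then $\beta$ is unique and*

$$\|\Delta\|\le12B,\qquad\sum_k\|\beta_k\|_0w_k^2\le160B^2,\qquad\|X^{\mathrm T}(y-X\beta)\|_\infty\le7B.$$

*In particular, $\|\beta\|_0\le160s$.*

*Proof.* The optimality conditions give

$$\|X\Delta\|^2\le\tfrac\gamma2\|\Delta\|_1+\sqrt2B\|\Delta\|-\gamma\|\Delta_{A_*^c}\|_1\le3B\|\Delta\|-\tfrac\gamma2\|\Delta\|_1.$$

So $\|\Delta\|_1\le6\sqrt s\|\Delta\|$, and (5) gives $\|X\Delta\|\le6B$ and $\|\Delta\|\le12B$. The third bound follows.

Let $E$ be the set of columns $x$ in signal groups with $|x^{\mathrm T}(y-X\beta)|=w_k$, where $k$ is the group of $x$. Each has $|x^{\mathrm T}X\Delta|\ge w_k/2$. By (A2), the squared weights of any $L$ or fewer of them sum to at most $4.4\cdot36B^2\le160B^2$. Hence $|E|\le160s<L$, and the second bound follows. All solutions have the same fit and are supported in $E$, so (A2) gives uniqueness. □

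*Proof of Theorem 2.* Work on the event of Lemma 4, with $m_*\ge2\sqrt g\lambda^2/B$. For integers $0\le s_k'\le s_k$, the definition of $J_{\log}$ shows that

$$t_k\ge s_k'm_*/2\ \text{ for all }k\quad\Longrightarrow\quad\sum_ks_k'w_k^2\le s\gamma^2+4g\lambda^4/m_*^2\le2B^2. \tag{8}$$

For existence, restrict $Q$ to the signal groups and let $D=\{t_k\ge s_km_*/2\text{ for all signal }k\}$. By (8) and Lemma 5, the update of any point of $D$ has $\|\Delta\|\le12B<m_*/2$, so it lies in the interior of $D$. Since $Q$ is coercive and $7B<\lambda$, Lemma 1(b,c) gives a correct local minimizer with at most $160s$ nonzero entries.

Next let $\beta$ be any stationary point with $\|\beta\|_0\le L/2$. Let $s_k'$ count the coordinates of $A_*$ in group $k$ with $|\Delta_{kj}|\le m_*/2$. Applying (8) to these coordinates and $w_k\le\lambda$ to the others gives

$$\sum_{(k,j)\in A_*}w_k|\Delta_{kj}|\le\sqrt2B\|\Delta\|+(2\lambda/m_*)\|\Delta\|^2.$$

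For null groups, $w_kt_k\ge(\gamma t_k+\pi_k)/2$, where $\pi_k=\lambda\min(t_k,\lambda)$. Multiply the optimality conditions by $\Delta$ and use (7) to obtain

$$\tfrac34\|X\Delta\|^2+\tfrac14\sum_{k\ \mathrm{null}}\pi_k\le2B\|\Delta\|+0.01\|\Delta\|^2.$$

By (A2), $\|X\Delta\|^2\ge0.9\|\Delta\|^2$. Hence $\|\Delta\|\le4B=24\sqrt R$ and $\sum\pi_k\le8B^2<\lambda^2$. So every null group has $t_k<\lambda$ and weight $\lambda$. This exceeds $\lambda_0+\|X\Delta\|$, and the null groups vanish. Also $s_k'=s_k$, so Lemma 5 applies to $\beta$.

Finally, let $\beta,\beta'$ be two such points, $v=\beta-\beta'$ and $\bar t_k=\max(t_k,t_k')$. On signal groups $w_k=\max(\gamma,\lambda^2/t_k)$, so Lemma 5 gives $\|\beta_k\|_0\le160B^2t_k^2/\lambda^4$, and likewise for $\beta'$. By the Cauchy–Schwarz inequality,

$$\lambda^2(t_k-t_k')^2\le0.032\,\bar t_k^{\,2}\|v_k\|^2.$$

Since $\|v\|\le\lambda$, this implies $t_kt_k'\ge\bar t_k^{\,2}/2$. Subtracting the two optimality conditions and summing over the signal groups,

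$$0.9\|v\|^2\le\|Xv\|^2\le-\sum_k(w_k-w_k')(t_k-t_k')\le\sum_k\frac{\lambda^2(t_k-t_k')^2}{t_kt_k'}\le0.064\|v\|^2.$$

Thus $v=0$. □

*Proof of Theorem 3.* Let $h=\lceil s/2\rceil$, $\rho=\eta\sqrt{h\log d}/(10C_1)$ and $\rho_1=\max(\rho,\zeta)\asymp\sqrt R$. By (4), $\rho$ is admissible in Lemma 3. We choose $m>0$ and $g'\in\{1,\lfloor g/2\rfloor\}$ below, and set $\mu=4(\rho_1+\sqrt M+m\sqrt{g'})$.

The design lies in $\mathbb R^h\oplus V_1\oplus V_2\oplus V_3$, where $\dim V_1=\dim V_2=M$ and $\dim V_3=M'$. Group 1 consists of the basis $e_1,\dots,e_h$ of $\mathbb R^h$, each with coefficient $\mu$, and of random blocks $F_1$ in $V_1$ and $F_2$ in $V_2$, each with $\lfloor(d-h)/2\rfloor$ columns. All other groups are singletons:

* one decoy $\eta h^{-1/2}\sum_ie_i+\bar\eta u$, with $u$ a uniform unit vector in $V_1$;
* $g'$ weak columns $x_1,\dots,x_{g'}$, uniform on the sphere of $V_2$, each with coefficient $m$;
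* the remaining null columns, which form a random block in $V_3$.

All other coefficients are zero. Rewriting the decoy in terms of the $e_i$ and $u$ changes the squared norm of a coefficient vector by a factor in $[1-\eta,1+\eta]$ and adds at most $h$ nonzero entries. So (F1) gives (A2).

Let $z_i$ be the noise in $V_i$. With probability at least $1-C/d$, the following hold: (6) for $F_1$ and $F_2$; Lemma 3(c) for $(F_1,u,z_1)$ and $(F_2,x_1,z_2)$; $\|z_2\|\le2\sqrt M$; and $|e_i^{\mathrm T}z|\le\nu$ for all $i$. If $\zeta>\rho$, then $\log K\gtrsim s\log d$, and by (F3) we may also assume that some column $x$ in $V_3$ has $x^{\mathrm T}z\ge2\zeta$.

Fix a penalty and suppose that $\hat\beta$ is a correct global minimizer. Let $J$ be the penalty on singletons and $w=J'_{p_1}(\|\hat\beta_1\|_1)<\infty$. Replace the penalty of group 1 by its supporting line of slope $w$. Then $\hat\beta$ minimizes the new criterion, and every minimizer of the new criterion minimizes $Q$. After minimizing out $\beta_1$, the new criterion separates. Writing $\Phi^{(i)}_w$ for the function built from $F_i$, the weak coefficients $\hat b_k\ne0$ minimize

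$$\Phi^{(2)}_w\Big(a-\sum_kb_kx_k\Big)+\sum_kJ(|b_k|),\qquad a=z_2+m\sum_kx_k. \tag{9}$$

If $w=0$, then $\Phi_w^{(2)}\equiv0$ by (6). So $b=0$ also minimizes (9), which gives an incorrect global minimizer. It remains to rule out $w>0$.

*Step 1: excluding the null groups forces $J$ to be large.* Put $\bar w=\min(w,\mu/2)$ and $\Gamma=\eta\sqrt h\,\bar w>0$. The bound on $|\psi'|$ in Lemma 3(c) is at most $\Gamma/10$.

Give the decoy a coefficient $b\in[0,\rho_1]$. The value to be fitted by each $e_i$ drops by $\eta b/\sqrt h$ and stays above $\mu/2$. So the cost in $\mathbb R^h$ falls by at least $\Gamma b$. The cost $\Phi_w^{(1)}(z_1-\bar\eta bu)$ rises by at most $\Gamma b/10$ if $b\le\rho$, and by at most $\Gamma b/10+b^2/2$ in general. Since $b=0$ is optimal, $J(b)\ge0.9\Gamma b$ on $[0,\rho]$ and $J(b)+b^2/2\ge0.9\Gamma b$ on $[0,\rho_1]$.

If $\zeta>\rho$, the null column with $x^{\mathrm T}z\ge2\zeta$ gives $J(b)\ge2\zeta b-b^2/2$. As $J$ is nondecreasing,

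$$J(b)\ge\tfrac32\zeta\min(b,\zeta). \tag{10}$$

In particular $b^2/2\le J(b)/3$ on $[0,\zeta]$. In either case, therefore,

$$J(b)\ge\tfrac12\Gamma\min(b,\rho_1)\quad\text{for all }b\ge0. \tag{11}$$

*Step 2: one weak group.* Take $g'=1$ and $m=\rho_1/4$. Let $\psi(t)=\Phi_w^{(2)}(z_2+tx_1)$, with minimizer $t^*\in[-\rho,\rho]$. Comparing $\hat b_1$ with zero in (9),

$$J(|\hat b_1|)\le\psi(m)-\psi(m-\hat b_1)\le\min\{|\psi'(m)\hat b_1|,\ \psi(m)-\psi(t^*)\}.$$

If $\zeta\le\rho$, the right side is at most $0.1\Gamma\min(|\hat b_1|,2\rho)$, contradicting (11). If $\zeta>\rho$, then $|m-t^*|\le5\zeta/4$. As $\psi'$ is 1-Lipschitz, the right side is at most $\frac54\zeta\min(|\hat b_1|,\zeta)$, contradicting (10).

*Step 3: many weak groups.* Take $g'=\lfloor g/2\rfloor$ and suppose $gs\ge L$. Let $r$ be the residual of $\hat\beta$ in $V_2$. Comparing with $b=0$ in (9) and using (6),

$$\|r\|^2/2+\sum_kJ(|\hat b_k|)\le\Phi_w^{(2)}(a)\le\min(\Lambda w\|a\|,\|a\|^2/2).$$

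Also $\|r\|\le\Lambda w$ by (6), and $\|a\|\le2\sqrt M+2m\sqrt{g'}\le\Lambda\mu/2$. Hence $\|r\|\le\Lambda\bar w$ and $\sum_kJ(|\hat b_k|)\le\Lambda\bar w\|a\|$.

Stationarity gives $J'(|\hat b_k|)=|x_k^{\mathrm T}r|$. So by (11) and concavity,

$$\Gamma\rho_1/2\le J(\rho_1)\le J(|\hat b_k|)+\rho_1|x_k^{\mathrm T}r|.$$

Sum over $k$, use $\sum_k|x_k^{\mathrm T}r|\le2\sqrt{g'}\|r\|$ and cancel $\bar w$:

$$g'\eta\sqrt h\,\rho_1/2\le2\Lambda\big(\sqrt M+m\sqrt{g'}+\rho_1\sqrt{g'}\big).$$

Here $\Lambda\le C\sqrt L$ and $\sqrt M\le C\rho_1\sqrt{L/s}\le C\rho_1\sqrt g$. Therefore $\sqrt{gs/L}\le C_3(1+m/\rho_1)$, with $C_3\ge1$ depending on $\delta$ only. This is false if $gs\ge16C_3^2L$ and $m=\rho_1\sqrt{gs/L}/(2C_3)$.

Use Step 3 when $gs\ge16C_3^2L$ and Step 2 otherwise. In both cases $m_*=m\asymp\sqrt{(1+gs/L)R}$. □

*Proof of Theorem 4.* Work on the event of Lemma 4, with $m_*\ge\max\{8\lambda,\ 20(\lambda^2/B)\sqrt{gs/L}\}$. Write $J_{\rm DS}(t)=\gamma t+\varrho(t)$. Then $\varrho$ is nondecreasing, constant on $[\lambda,\infty)$, and satisfies $(\lambda/4)\min(t,\lambda/2)\le\varrho(t)\le\lambda^2/2$.

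Let $\beta$ be a global minimizer, which exists by coercivity. Let $j$ be the number of signal groups with $t_k<\lambda$. From $Q(\beta)\le Q(\beta^*)$ and (7),

$$\tfrac14\|X\Delta\|^2+\tfrac\gamma2\|\Delta\|_1+\tfrac12\sum_{k\ \mathrm{null}}\varrho(t_k)\le2B\|\Delta\|+j\lambda^2/2. \tag{12}$$

Each of these $j$ groups has $\|\Delta_k\|\ge m_*/2$, so $j\le\min(g,4\|\Delta\|^2/m_*^2)\le2\sqrt g\|\Delta\|/m_*$. Thus (12) gives $\|\Delta\|_1\le(4\sqrt s+\sqrt L/10)\|\Delta\|$, and (5) gives $\|\Delta\|\le2\|X\Delta\|$. Using $j\le4\|\Delta\|^2/m_*^2$ in (12), we obtain

$$\tfrac18\|X\Delta\|^2+\tfrac12\sum_{k\ \mathrm{null}}\varrho(t_k)\le4B\|X\Delta\|.$$

Hence $\|X\Delta\|\le32B$ and $\|\Delta\|\le64B<m_*/2$, so $j=0$. Also $\varrho(t_k)\le64B^2$ for each null group, which forces $t_k<\lambda/2$. Its weight then exceeds $50B>\lambda_0+\|X\Delta\|$, so it vanishes. The signal groups are nonzero and have weight $\gamma$. By Lemma 1(a), $\beta$ is an oracle LASSO solution, and Lemma 5 shows that it is unique. □

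*Proof of Theorem 5.* Use the regime I instance from the proof of Theorem 1, whatever the value of $K$. It has $m^2\asymp gs\log d$. Write $J=J_q$ and $w=J'(0)$.

If $w>5m/4$, the calculation in Case 1 shows by induction that the weak groups stay at zero.

If $w\le5m/4$ and $J'(T)>\theta$, the calculation in Case 2 applies to the first step, where all weights in component W equal $w$. The first iterate therefore lies in the set $D$ of Case 2, and so do all later ones. They all select group 3.

Suppose finally that $w\le5m/4$ and $J'(T)\le\theta$. By Lemma 3(a), each of the $L$-sparse iterates was computed with $w_1\ge\omega$. In the first step we also have $w_1=J_d'(0)\ge w$. So each cell of component S has

$$H-w\ge\max(3w,4\theta)-\nu-w>\theta,$$

and the first iterate has $t_2>T$. At each later step $w_2\le\theta$ and $H-w_2\ge3\theta-\nu>\theta$, so $t_2>T$ persists. All the iterates select group 2. □
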